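# The simulation cost of amortised Bayesian experimental design, with and without retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many simulated parameters are needed to train a sequential design policy when the likelihood is known, the prior is accessible only by sampling, and computation is free. Consider $N$ designs and horizon $T$. First, we maximise the average BALD score of $O(T\log N\log^2K/\varepsilon^2)$ fixed ensembles of size $K$ over *all* policies. For every prior and likelihood, this optimises the sequential contrastive bound to within $\varepsilon$ in expectation. Second, we train $r$ times on posterior draws, with $T$ real experiments after each training. Up to $3r+1$ nats, this gains at least the optimal $T$-step bound for ensembles of size $K^r$. Third, both the extra trainings and the extra experiments are necessary in the worst case. With $M$ draws, $r$ trainings and $sT$ experiments, the information that can be guaranteed is
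$$\min(r,s)\,\log\frac{M}{T\log N},$$
up to explicit error terms. The matching bounds concern priors for which some $T$-step policy gains $I$ nats with high probability, where $I$ lies between this quantity and $T$. They also require $M\ge T^2\log N$ and a design set that is quasi-polynomially large in $M$ and $sT$.

## 1 Introduction

Deep Adaptive Design (DAD) (Foster et al., 2021) trains a design policy before the experiment begins, using parameters simulated from the prior. The collection of essays from which we start raises two concerns about this approach (Essays, §3.6). Training consumes fresh simulations at every step, and may become less efficient as the horizon grows. There may also be too many eventualities to prepare for, as when an agent must play a game picked at random from a long list. The suggested remedy is to retrain as real data arrive. Hedman et al. (2025) have developed such a method, but we know of no bound on how much simulation it can save.

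This paper takes up three questions. How many simulated parameters does one training need? How much does retraining save? And does the saving come for free?

For the first, we use the observation that the ensemble BALD score of Gal et al. (2017) is a Rao-Blackwellised contrastive bound (Essays, §2.4). We show that its average over roughly $T\log N$ ensembles cannot be substantially overfitted by any policy. No restriction is placed on the capacity of the policy, the dimension of the parameter, the outcome space or the likelihood ratios.

For the second, we prove that $r$ trainings replace the ensemble size by its $r$th root, at a loss of $O(r)$ nats. Each training uses draws from the current posterior and is followed by $T$ real experiments.

The answer to the third question is no. We construct problems in which additional experiments cannot make up for a lack of trainings, and others in which additional trainings cannot make up for a lack of experiments. In the range of parameters stated in the abstract and made precise in Theorem 7, guaranteeing $G$ nats with $r$ trainings and $sT$ experiments takes
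$$M\approx T\log N\,\exp\left(\frac{G}{\min(r,s)}\right) \tag{1}$$
draws. In particular, when the horizon is not extended, unlimited retraining leaves the leading term of the worst-case guarantee unchanged.

## 2 Setting up the problem

### 2.1 Policies and information

Parameters $\theta$, designs $\xi$ and outcomes $y$ take values in standard Borel spaces. The likelihood $p(y|\theta,\xi)$ is a jointly measurable density with respect to a $\sigma$-finite measure. For a prior $p$ and a history $h=(\xi_1,y_1,\dots,\xi_t,y_t)$, write
$$p(h|\theta)=\prod_{u=1}^t p(y_u|\theta,\xi_u),\qquad p(h)=\int p(h|\theta)\,p(d\theta),\qquad i_p(\theta,h)=\log\frac{p(h|\theta)}{p(h)}. \tag{2}$$
The *information density* $i_p$ is the log-density of the posterior with respect to the prior. It does not depend on how the designs were chosen. Its expectation under a policy is that policy's expected information gain (EIG).

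Fix a probability measure $\rho$ on designs and a number $N\ge2$. Let $\Pi_T$ be the set of $T$-step policies that draw each design from a history-dependent density, bounded by $N$, with respect to $\rho$. If there are at most $N$ designs and $\rho$ is uniform, then $\Pi_T$ contains every policy. For continuous designs, $N$ sets the resolution at which a design can be chosen.

Given an ensemble $\theta_{1:K}$ with $K\ge2$, the BALD score of a policy is
$$\hat I(\pi;\theta_{1:K})=\frac1K\sum_{k=1}^K\mathbb E_{h|\theta_k,\pi}\left[\log\frac{p(h|\theta_k)}{\frac1K\sum_{\ell=1}^K p(h|\theta_\ell)}\right]. \tag{3}$$
It depends only on the ensemble and the likelihood. Its expectation over i.i.d. $\theta_k\sim p$ is the sequential Prior Contrastive Estimation (sPCE) bound with $K-1$ contrastive samples (Foster et al., 2020, 2021). We denote this bound by $\mathcal L_K(\pi;p)$. It is the objective that DAD maximises. We also use the truncated information
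$$F_\beta(\pi;p)=\mathbb E_{\theta,h|\pi}\left[\min\{i_p(\theta,h),\beta\}\right]. \tag{4}$$

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x_\pm=\max(\pm x,0)$. Since $(\log x)_+\le x/e$, every random variable $Z$ satisfies
$$\mathbb E[e^{-Z}]\le1\quad\Longrightarrow\quad\mathbb E[Z_-]\le1/e. \tag{5}$$
This applies in particular to any information density.

### 2.2 Procedures that train and retrain

A *procedure* is a randomised algorithm that knows the likelihood but not the prior. The true parameter $\theta\sim p$ is drawn once. At each move, the procedure either performs a real experiment or requests an independent draw from the posterior given the real data so far. A maximal run of consecutive draws is a *training*.

An $(r,H,M)$-procedure always uses at most $r$ trainings, exactly $H$ experiments and at most $M$ draws in total. Its gain is
$$\mathcal G=\mathbb E[i_p(\theta,h_H)]=\mathbb E\left[\mathrm{KL}\big(p(\cdot|h_H)\,\|\,p\big)\right]. \tag{6}$$
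For a fixed prior, the conditional law of $\theta$ given everything the procedure has seen is the posterior $p(\cdot|h_t)$. Additional experiments cannot decrease $\mathcal G$.

DAD is a procedure with $r=1$. So is any online method that only reweights particles drawn from the prior.

## 3 Training once

Draw $n$ independent ensembles of size $K$ from $p$, and let $\bar I_n(\pi)$ be the average of their scores (3). *Training to accuracy $\varepsilon$* means taking
$$n=\left\lceil 8(2+\log K)^2\,T\log N/\varepsilon^2\right\rceil \tag{7}$$
and returning a policy $\hat\pi\in\Pi_T$ that maximises $\bar I_n$ to within $\varepsilon/2$.

This choice can be made measurably. The score is continuous under convergence in measure of the bounded policy densities, so it suffices to search a fixed countable dense set of policies.

**Theorem 1** (Fixed ensembles suffice)**.** *For every prior and likelihood, every $n$, and every policy $\hat\pi\in\Pi_T$ chosen as a measurable function of the ensembles,*
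$$\mathbb E\left[\bar I_n(\hat\pi)-\mathcal L_K(\hat\pi;p)\right]\le(2+\log K)\sqrt{\frac{2T\log N}{n}}. \tag{8}$$
*Consequently, training to accuracy $\varepsilon$ gives $\mathbb E[\mathcal L_K(\hat\pi;p)]\ge\sup_{\pi\in\Pi_T}\mathcal L_K(\pi;p)-\varepsilon$.*

*Proof.* Let $P_\pi$ be the marginal law of the history under $\pi$. Let $P_\rho$ be its law when the designs are i.i.d. from $\rho$. The density of $P_\pi$ with respect to $P_\rho$ is the product of the policy densities, so
$$P_\pi\le N^TP_\rho. \tag{9}$$
The same bound holds conditionally on $\theta$. Hence, for $p$-almost every $\theta$ and simultaneously for all $\pi$, the law of $h$ given $\theta$ is $e^{i_p(\theta,h)}P_\pi(dh)$.

Fix a history with $0<p(h)<\infty$. Define
$$U_k=\frac{p(h|\theta_k)}{p(h)},\qquad\bar U=\frac1K\sum_kU_k,\qquad\omega_k=\frac{U_k}{K\bar U},\qquad\kappa(h)=\bar U\sum_k\omega_k\log\frac1{\omega_k},$$
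with $\kappa=0$ if $\bar U=0$. Changing measure in (3) gives
$$\log K-\hat I(\pi;\theta_{1:K})=\int\kappa(h)\,P_\pi(dh). \tag{10}$$

We first bound the second moment of $\kappa(h)$ over the ensemble. Let $x=1-\max_k\omega_k$. Separating the largest weight from the others gives
$$\sum_k\omega_k\log\frac1{\omega_k}\le x\log\frac1x+(1-x)\log\frac1{1-x}+x\log K\le(2+\log K)\sqrt x.$$
Also $x\le1-\sum_k\omega_k^2=\sum_{k\ne\ell}\omega_k\omega_\ell$. Writing $\sigma=2+\log K$, we obtain
$$\kappa(h)^2\le\frac{\sigma^2}{K^2}\sum_{k\ne\ell}U_kU_\ell. \tag{11}$$
The $U_k$ are independent with mean one, so $\mathbb E[\kappa(h)^2]\le\sigma^2$. No squared likelihood ratio appears in (11), which is why we need no moment assumption.

Let $\bar\kappa(h)$ be the average over the $n$ ensembles, and let $d(h)=\mathbb E[\kappa(h)]-\bar\kappa(h)$. Since $\kappa\ge0$, and $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have
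$$\mathbb E[e^{\lambda d(h)}]\le e^{\lambda^2\sigma^2/(2n)}\qquad\text{for all }\lambda>0. \tag{12}$$
By (10), Jensen's Inequality and (9), every $\pi\in\Pi_T$ satisfies
$$e^{\lambda(\bar I_n(\pi)-\mathcal L_K(\pi;p))}=\exp\left(\lambda\int d(h)P_\pi(dh)\right)\le N^T\int e^{\lambda d(h)}P_\rho(dh). \tag{13}$$
The right-hand side does not involve $\pi$. We set $\pi=\hat\pi$, take expectations, and apply (12) and Jensen's Inequality. This bounds the left-hand side of (8) by
$$\frac{T\log N}{\lambda}+\frac{\lambda\sigma^2}{2n}.$$
Optimising $\lambda$ proves (8).

With the choice (7), the bound (8) is at most $\varepsilon/2$. For each fixed $\pi$ we also have $\mathbb E[\bar I_n(\hat\pi)]\ge\mathcal L_K(\pi;p)-\varepsilon/2$. The final claim follows. □

The proof needs every member of the ensemble to take a turn at generating the data. If only $\theta_1$ does so, $\kappa$ is replaced by $U_1\log(K\bar U/U_1)$, whose second moment can be of order $K$.

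## 4 Retraining

Since $\mathcal L_K\le\log K$, Theorem 1 needs ensembles whose size is exponential in the information to be guaranteed. To see how retraining changes this, we first relate $\mathcal L_K$ to the truncated information. The lower bound below is a familiar argument from channel resolvability (Hayashi, 2006).

**Lemma 2.** *Let $\beta=\log K$. For every prior and policy,*
$$F_\beta(\pi;p)-\log2\le\mathcal L_K(\pi;p)\le F_\beta(\pi;p)+1/e. \tag{14}$$

*Proof.* Let $\theta_1$ generate $h$, and let $\theta_{2:K}$ be independent prior draws. In the notation above, $\mathcal L_K=\mathbb E[\log(U_1/\bar U)]$. Since $U_1/\bar U\le K$,
$$\log(U_1/\bar U)\le\min\{\log U_1,\beta\}+(\log\bar U)_-.$$
Change measure so that all the $\theta_k$ are independent of $h$. Symmetry then gives $\mathbb E[1/\bar U]\le1$, and (5) yields the upper bound.

For the lower bound, let $W=K^{-1}\sum_{k\ge2}U_k$, so that $\mathbb E[W]\le1$. Then
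$$\frac{\bar U}{U_1}=\frac1K+\frac W{U_1}\le\frac{1+W}{\min(U_1,K)}.$$
Jensen's Inequality gives $\mathbb E[\log(1+W)]\le\log2$. □

The *$r$-round procedure* repeats the following steps $r$ times.

1. Train to accuracy $\varepsilon=1$, using ensembles of size $K$ from the current posterior.
2. Run the resulting policy for $T$ real experiments.

It uses $r$ trainings, $rT$ experiments and $O(rK\log^2K\cdot T\log N)$ draws.

**Theorem 3** (Retraining multiplies ensemble sizes)**.** *For every prior and likelihood, the $r$-round procedure satisfies*
$$\mathcal G\ \ge\ \sup_{\pi\in\Pi_T}F_{r\log K}(\pi;p)-3r\ \ge\ \sup_{\pi\in\Pi_T}\mathcal L_{K^r}(\pi;p)-3r-1. \tag{15}$$

*Proof.* Let $\beta=\log K$ and $p_0=p$. Let $h^j$ be the data from round $j$ and $p_j$ the posterior after that round. Define
$$g_j=i_{p_{j-1}}(\theta,h^j),\qquad R_j=g_1+\dots+g_j=\log\frac{dp_j}{dp}(\theta),\qquad X=\sum_{j=1}^r(g_j-\beta)_+.$$
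Then
$$\mathcal G=\mathbb E[R_r]=\sum_{j=1}^r\mathbb E[\min(g_j,\beta)]+\mathbb E[X]. \tag{16}$$
The negative parts of the $g_j$ are integrable by (5). We may therefore assume that $\mathbb E[X]<\infty$.

Fix $\pi\in\Pi_T$. For the analysis only, generate a history $h^*$ by running $\pi$ on the same $\theta$, conditionally independently of everything else. Put $i_j^*=i_{p_j}(\theta,h^*)$. Given the first $j$ rounds, $(\theta,h^*)$ has the law generated by $\pi$ under the prior $p_j$. Applying Theorem 1 conditionally, together with both sides of Lemma 2, gives
$$\mathbb E[\min(g_j,\beta)]\ge\mathbb E[\min(i_{j-1}^*,\beta)]-(1+1/e+\log2). \tag{17}$$

We next show that the information available to $\pi$ falls by little more than the information already gained. Define
$$Z_j=i_j^*-i_0^*+R_j=\log\left(\frac{dp_j}{dp}(\theta)\,\frac{p(h^*)}{p_j(h^*)}\right).$$
Conditionally on the first $j$ rounds, the reciprocal of $dp_j/dp$ changes the law of $\theta$ back to a measure bounded by $p$. Thus
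$$\mathbb E\left[e^{-Z_j}\,\middle|\,\text{first }j\text{ rounds}\right]\le\int\frac{p_j(h)}{p(h)}P_\pi(dh)\le1. \tag{18}$$
By (5), both $\mathbb E[(Z_j)_-]$ and $\mathbb E[(i_j^*)_-]$ are at most $1/e$.

Let $f(x)=\min(x_+,\beta)$. This function is non-decreasing and 1-Lipschitz, and $\min(x,\beta)=f(x)-x_-$. Since $R_{j-1}\le(j-1)\beta+X$,
$$\mathbb E[\min(i_{j-1}^*,\beta)]\ge\mathbb E\left[f\big(i_0^*-X-(j-1)\beta\big)\right]-2/e. \tag{19}$$
The terms on the right measure consecutive slices of the same quantity, so
$$\sum_{j=1}^rf\big(i_0^*-X-(j-1)\beta\big)=\min\{(i_0^*-X)_+,r\beta\}\ge\min(i_0^*,r\beta)-X. \tag{20}$$
When we substitute (17), (19) and (20) into (16), the term $\mathbb E[X]$ cancels. This leaves
$$\mathcal G\ge F_{r\beta}(\pi;p)-r(1+3/e+\log2).$$
The constant in brackets is less than 3. The second inequality in (15) is Lemma 2 with $K^r$ in place of $K$. □

Exact inference is not essential, and the accuracy required does not depend on the number of draws.

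**Proposition 4** (Approximate posteriors)**.** *Suppose that, given the past, each training uses i.i.d. draws that are independent of $\theta$ and whose law is within total variation $\gamma$ of the posterior. Then*
$$\mathcal G\ge\sup_{\pi\in\Pi_T}F_{r\log K}(\pi;p)-r(5+2\gamma\log K).$$

*Proof.* Let $p$ and $p'$ be priors within total variation $\gamma$. Use the convention $f(i_p)=\beta$ where $p(h)=0$. We have
$$f(i_{p'})\le f(i_p)+\left(\log\frac{p(h)}{p'(h)}\right)_+.$$
Under $p'$, the last term has mean at most $1/e$ by (5). Replacing $p'$ by $p$ changes the mean of $f(i_p)$ by at most $\gamma\beta$. Applying (5) again gives
$$F_\beta(\pi;p')\le F_\beta(\pi;p)+\gamma\beta+2/e,$$
and the same holds with the priors exchanged. We use this once for the trained policy and once for the comparator. The loss in (17) grows by $2\gamma\beta+4/e$, and the rest of the proof is unchanged. □

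## 5 Lower bounds on the simulation cost

Theorem 3 spends both $r$ trainings and $r$ times as many experiments. We now show that each expense is necessary.

Call a prior *$(T,I)$-informative* if some $T$-step policy satisfies
$$\mathbb P\big(i_p(\theta,h_T)\ge I\big)\ge1-1/I. \tag{21}$$
Throughout this section, $H,T,M,k,r$ are positive integers, $H\ge T\ge I\ge3$, and $q=H^{-7}$.

### 5.1 Too few trainings

The first construction is a nested version of the unknown game (Essays, §3.6). Each stage reveals which game comes next, and there are too many games to learn in advance.

**Theorem 5** (The limit on each training)**.** *Suppose that $T\ge r+1$. There exist a likelihood with at most $H^{8k}$ designs and a finite family of $(T,I)$-informative priors with the following property. Every $(r,H,M)$-procedure satisfies, for some prior in the family,*
$$\mathcal G\le r\log\left(T+\frac{11(r+1)H^{7/k}M}{kT}\right)+2. \tag{22}$$

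*Proof.* Set $T_1=\lfloor T/(r+1)\rfloor$, $V=q^{-k}$ and $D^*=T_1\lceil e^I\rceil$. Let $D$ be the smallest multiple of $T_1$ with
$$DT_1\ge2eMq^{-1/k}/k. \tag{23}$$
Since $T_1\ge T/(2r+2)$, the argument of the logarithm in (22) is at least $D$.

*The model.* The parameter is $\theta=(c_\ell,S_\ell)_{\ell=1}^{r+1}$, where $c_1,\dots,c_r\in[D]$, $c_{r+1}\in[D^*]$ and $S_\ell\subseteq[V]$. We call $\tau_\ell=c_\ell\bmod T_1$ the *slot* at level $\ell$, and $(c_1,\dots,c_{\ell-1},\tau_\ell)$ the *cell* at level $\ell$.

A design $(\ell,\tau,v)$ consists of a level, a slot and a password $v\in[V]$. It *succeeds*, returning $c_\ell$, if $\tau=\tau_\ell$ and $v\in S_\ell$. Otherwise it returns $\bot$. There are at most $TV\le H^{8k}$ designs.

Priors are indexed by tables that assign a *planted* password to every cell. Under such a prior, the $c_\ell$ are independent and uniform. The set $S_\ell$ is the union of the planted password of its cell and an independent noise set. The noise set contains each password independently with probability $q$.

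A policy that knows the table works upwards through the levels, trying the planted password in every slot. It finds $c_1,\dots,c_{r+1}$ within $T$ steps, and its information density is $\log(D^rD^*)\ge I$. Every prior in the family is therefore informative.

Now fix a procedure and choose the table uniformly at random. Call an experiment *premature* if its level exceeds the number of trainings that precede it. Experiments at level $r+1$ are always premature.

*An auxiliary game.* In this game, premature experiments always return $\bot$. Draws are served by rejection sampling. Proposals come from the prior conditioned on the non-premature outcomes, and a proposal is accepted if it would return $\bot$ on every premature experiment so far. The transcript includes all proposals. The game is aborted if more than $2M$ proposals are needed.

Let $E$ be the event that some premature experiment in this game would have succeeded on the true $\theta$. The real and auxiliary games can be coupled to agree unless $E$ occurs or the auxiliary game aborts.

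Given the table and the transcript, $\theta$ has the same law as the next proposal. Each proposal is therefore made and rejected with probability at most $\mathbb P(E)$. An abort requires more than $M$ rejections among $2M$ proposals, so it has probability at most $2\mathbb P(E)$. Hence
$$\mathbb P(\text{a premature experiment succeeds in the real game})\le3\mathbb P(E). \tag{24}$$

*Bounding $\mathbb P(E)$.* Fix $\ell$ and stop the auxiliary game just before its $\ell$th training, if there is one. Up to that time, outcomes involve only levels at most $\ell-1$, and proposals are conditioned only on levels at most $\ell-2$. It follows that:

- the true noise set at level $\ell$ is independent of the transcript;
- each proposal has fresh uniform values of $c_{\ell-1}$ and $c_\ell$, and a fresh noise set at level $\ell$;
- the level-$\ell$ table enters the transcript only through the sets $S_\ell$ of the proposals.

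For $\ell=1$ there are no proposals. Otherwise, each proposal falls in the true level-$\ell$ cell with conditional probability at most $1/(DT_1)$. By (23), the probability that at least $k$ proposals do so is at most
$$\binom{2M}{k}(DT_1)^{-k}\le q.$$

Given the true cell and the transcript, the planted password of that cell is uniform on the intersection of the sets $S_\ell$ seen in it. Indeed, when the planted password is $v$, a set $S$ has probability
$$q^{|S|-1}(1-q)^{V-|S|}\mathbf 1\{v\in S\}.$$
Generate the successive noise sets for this cell in advance. While fewer than $k$ have been used, the intersection contains the planted password and every password common to the first $k-1$ noise sets. So the probability that a given experiment guesses the planted password while fewer than $k$ have been used is at most
$$\mathbb E\left[\frac1{1+\mathrm{Bin}(V-1,q^{k-1})}\right]\le\frac1{Vq^{k-1}}=q.$$
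The experiment hits the true noise set with probability at most $q$. Summing these three contributions over steps and levels gives $\mathbb P(E)\le3qH(r+1)\le3qH^2$.

*Bounding the gain.* Call a real run *regular* if no premature experiment succeeds and no experiment succeeds with an unplanted password. Given the table, the $c_\ell$ and the past, a first success of the latter kind has probability at most $q$ at each step. By (24), a run is irregular with probability at most $10qH^2$.

For a fixed table, we apply Lemma 8 to an equal mixture of two predictors. The first guesses $c_1,\dots,c_r$ uniformly. It then predicts success exactly for experiments at levels at most $r$ that use the correct slot and planted password. The second guesses $c_1,\dots,c_{r+1}$ uniformly and predicts success or failure by fair coin tosses. Outcomes are deterministic given $\theta$, and $\log D^*+H\log2\le3H$. Therefore
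$$\mathcal G\le\log2+r\log D+3H\,\mathbb P(\text{irregular}\mid\text{table}).$$
The last term has mean at most $30H^{-4}<1$ over tables, so some table satisfies (22). □

One more training transforms this problem. After learning $c_1,\dots,c_{\ell-1}$, a procedure can collect $k+1$ draws in every slot and intersect their sets $S_\ell$. Each intersection contains an unplanted password with probability at most $Vq^{k+1}=q$. By a Chernoff bound, $r+1$ trainings with $O(T(k+\log H))$ draws in total then find all the $c_\ell$ in $T$ experiments, with probability at least $1-2/H$. This budget does not depend on $D$.

### 5.2 Too few experiments

The second construction offers many slow experiments. One of them opens the way to a highly informative experiment, and the others are decoys. We hide the difference by matching moments, as in lower bounds for support size and entropy estimation (Raskhodnikova et al., 2009; Wu and Yang, 2016).

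**Theorem 6** (The limit on each block of $T$ experiments)**.** *Let*
$$D=\left\lceil\frac{6I\,(MH^7)^{1/k}M}{kT}\right\rceil.$$
*There exist a likelihood with at most $H^{18k}$ designs and a finite family of $(T,I)$-informative priors with the following property. Every procedure with $H$ experiments, at most $M$ draws and any number of trainings satisfies, for some prior in the family,*
$$\mathcal G\le\frac HT\cdot\frac I{I-1}\left(\sqrt{\log(6ID)}+\sqrt{\log(6I)}\right)^2+2. \tag{25}$$

*Proof.* Set $T_1=\lfloor T/I\rfloor$, $T_0=T-T_1$, $J=1/q$, $V=H^{9k+1}$ and $D^*=\lceil3Ie^I\rceil$. Define $\mu>0$ by
$$T_0\mu^2/2=\left(\sqrt{\log(6ID)}+\sqrt{\log(6I)}\right)^2. \tag{26}$$

*The model.* The parameter consists of $z\in[D^*]$ and $J$ components $(a_j,\tau_j,S_j)$, with $a_j\in[D]$, $\tau_j\in[T_1]$ and $S_j\subseteq[V]$. We call $(a_j,\tau_j)$ the cell of component $j$. There are two kinds of design.

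- The *reading* design $j$ returns $y\sim\mathcal N(\mu e_{a_j},\mathrm{Id})$ in $\mathbb R^D$, where $e_a$ is the $a$th basis vector.
- The *opening* design $(j,\tau,v)$ succeeds, returning $z$, if $\tau=\tau_j$ and $v\in S_j$. Otherwise it returns $\bot$.

The number of designs is $J(1+T_1V)\le H^{9k+9}\le H^{18k}$.

Priors are indexed by tables of probabilities $x_j(a,\tau,v)$. Under such a prior, $z$ and all the $a_j,\tau_j$ are independent and uniform. Given these, each $v$ belongs to $S_j$ independently with probability $x_j(a_j,\tau_j,v)$.

Take $\nu_0$ and $\nu_1$ from Lemma 9. Choose $j^*$ uniformly from $[J]$. Draw the table entries independently, from $\nu_1$ in component $j^*$ and from $\nu_0$ elsewhere.

*Informative tables.* Call a cell of component $j^*$ *bad* if none of its entries equals 1. Since $\nu_1(\{1\})\ge H^{-9k}$, each cell is bad with probability at most $e^{-H}$. Call the table *good* if at most a fraction $1/(3I)$ of these cells are bad. By Markov's Inequality, the table is good with probability at least $1-3Ie^{-H}\ge1/2$. Our family consists of the good tables.

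Given a good table, consider the policy that reads $j^*$ for $T_0$ steps. It estimates $a_{j^*}$ by the largest coordinate of the sum of the outcomes. It then tries each $\tau$, using a password whose table entry is 1 whenever one exists.

To bound the estimation error, divide the sum by $\sqrt{T_0}$ and compare each coordinate with $\sqrt{2\log(6ID)}$. By (26) and the Gaussian tail bound, the correct coordinate falls below this threshold with probability at most $1/(6I)$. Some incorrect coordinate exceeds it with probability at most $1/(6I)$. Allowing for bad cells, the policy finds $z$ with probability at least $1-2/(3I)$.

When it finds $z$, its information density is $\log D^*+i'$. Here $i'$ is the information density of the history in which the value of $z$ is replaced by a success flag. Since $\mathbb E[e^{-i'}]\le1$, we have $\mathbb P(i'<-\log(3I))\le1/(3I)$. This proves (21).

*The procedure misses $j^*$.* Fix a procedure and stop it when it first selects an experiment in component $j^*$. Until then, that component is independent of the rest under the posterior and retains its prior law. Its values in the draws can therefore be generated in advance as $M$ i.i.d. samples.

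Since $T_1\ge T/(2I)$, the probability that more than $k$ of these samples share a cell is at most
$$\binom M{k+1}(DT_1)^{-k}\le M\left(\frac{eM}{kDT_1}\right)^k\le q. \tag{27}$$
Otherwise, condition on their cells and average over the table of component $j^*$. The probability of any configuration of the sampled sets is a product of factors $\int x^u(1-x)^w\nu_1(dx)$ with $u+w\le k$. These factors are unchanged when $\nu_1$ is replaced by $\nu_0$.

The stopped game is thus within total variation $q$ of one in which all entries come from $\nu_0$. In the latter game, the full run is independent of $j^*$ and visits it with probability at most $H/J=Hq$.

In every other component, all entries are at most $q$. Given the table, the cells and the past, a first success there has probability at most $q$ at each step. Altogether, some opening experiment succeeds with probability at most $q+2Hq\le3Hq$. Hence there is a good table for which this probability is at most $6Hq$.

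*Bounding the gain.* For that table, we apply Lemma 8. For a reading experiment we predict $\mathcal N(0,\mathrm{Id})$, which costs $\mu^2/2$ in expectation. For an opening experiment we give probability $H/(H+1)$ to $\bot$ and spread the rest uniformly. A failure then costs at most $1/H$, and a success costs $\log((H+1)D^*)\le3H$. Therefore
$$\mathcal G\le H\mu^2/2+1+3H^2\cdot6Hq\le H\mu^2/2+2.$$
Equation (26) and $T_0\ge T(1-1/I)$ give (25). □

The construction also bears on model selection with nuisance parameters (Essays, §1.2). The success probabilities do not depend on the size of the set containing $z$, so we may take $z$ to be a binary model indicator. Some $T$-step policy then identifies the model with probability at least $1-1/I$. Yet each procedure gains at most $6H^{-6}\log2$ nats about it, for some prior in the family. Since such a problem exists for every $M$, having few competing models does not bound the simulation cost.

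## 6 The trade-off

We can now combine these results. Define
$$\mathcal G^*=\inf_{\text{likelihoods}}\ \sup_{\text{procedures}}\ \inf_{\text{priors}}\ \mathcal G. \tag{28}$$
Here the likelihood has at most $N$ designs, the procedure is an $(r,sT,M)$-procedure for a positive integer $s$, and the prior is $(T,I)$-informative.

**Theorem 7** (Simulations, trainings and experiments)**.** *Let $I\ge3$ and put*
$$H=sT,\qquad m=\min(r,s),\qquad b=\log\frac M{T\log N},\qquad\Delta=\log I+\log\log H.$$
*Suppose that*
$$mb\le I\le T,\qquad M\ge T^2\log N,\qquad\log N\ge36\log H\,\log(MH). \tag{29}$$
*Then, for a universal constant $C$,*
$$m(b-C\Delta)\ \le\ \mathcal G^*\ \le\ m\left(b+C\sqrt{b\Delta}+C\Delta\right). \tag{30}$$
*If $r\le s$, the square-root term can be omitted.*

*Proof.* The assumptions give $b\ge\log T>1$. Hence $m<I\le T$ and $b\le I$.

For the lower bound, take
$$K=\left\lfloor\frac{e^b}{9m(2+b)^2}\right\rfloor.$$
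If $K<2$, then $b\le C\Delta$ and there is nothing to prove. Otherwise, $b-C\Delta\le\log K\le b$. The $m$-round procedure then uses at most $M$ draws, and we pad it to $H$ experiments. By (21) and (5), every informative prior has a policy with
$$F_{m\log K}(\pi;p)\ge(1-1/I)\,m\log K-1/e\ge m\log K-2.$$
Theorem 3 gives $\mathcal G\ge m\log K-3m-2$.

For the upper bound, take $k=\lfloor\log N/(18\log H)\rfloor$. Then $H^{18k}\le N$ and
$$k\ge\frac{\log N}{36\log H}\ge\log(MH).$$
Consequently $(MH^7)^{1/k}\le e^7$ and $M/(kT)\le36e^b\log H$.

If $r\le s$, then $r+1\le T\le e^b$ and $r\le I$. Theorem 5 gives $\mathcal G^*\le r(b+C\Delta)$.

If $s<r$, we use Theorem 6, in which $\log(6ID)\le b+C\Delta$. Expanding the square in (25) gives (30). The factor $I/(I-1)$ is absorbed by the error terms because $b\le I$. □

When $\Delta=o(b)$, Theorem 7 says that $\mathcal G^*=(1+o(1))\,mb$. This is the precise meaning of (1). For an example satisfying all the conditions, fix $r$ and $s$ and let $T\to\infty$, with $\log N\sim\log^3T$, $M\sim T^3\log N$ and $I=mb$.

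## 7 Comparing with earlier results

The number of training tasks needed in Bayesian reinforcement learning has been studied by Tamar et al. (2022) and Rimon et al. (2022). Their general bounds can grow exponentially with the horizon or with the dimension of the task parameter. The closest result to Theorem 1 that we know is that of Lim et al. (2023). They justify planning with particle beliefs, assuming bounded rewards and uniformly bounded importance weights. Theorem 1 treats the sPCE objective and needs no bound on the weights, because of (11).

Comparison with a uniformly random policy appears in Kearns et al. (1999), where a factor exponential in the horizon multiplies the sample size. We make the comparison inside an exponential moment, as in PAC-Bayesian arguments (McAllester, 1999), so only its logarithm remains.

McAllester and Stratos (2020) showed that distribution-free, high-confidence lower bounds on mutual information are at most logarithmic in the sample size. Sordoni et al. (2021) used the chain rule and conditional negatives to raise the ceiling of contrastive estimators. These results concern estimating the information in a given distribution. Here the distribution is being chosen, and Theorem 3 shows that separately optimised stages compete with every $T$-step policy.

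Chen et al. (2015) compared greedy design on a finite parameter set with the optimal policy. Their overhead in experiments depends on the logarithm of the number of parameters and on a separability constant of the noise. Theorem 3 depends on neither, although its training step is computationally much harder than a greedy step.

Our results count parameter draws only. They do not bound the cost of integrating over outcomes in (3), of maximising the score, or of producing posterior draws. The lower bounds use constructed problems, and do not exclude savings from known structure in a particular prior. We have not determined the trade-off outside the range (29), nor whether the square-root term in (30) is necessary.

## 8 Two supporting lemmas

This section proves the two standard facts used in Section 5. A *predictor* is a product $Q(h)=\prod_tQ(y_t|h_{t-1},\xi_t)$ of conditional densities, or a finite mixture of such products. It may depend on the prior.

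**Lemma 8** (Bounding the gain by prediction)**.** *For every prior, procedure and predictor,*
$$\mathcal G\le\mathbb E\left[\log\frac{p(h_H|\theta)}{Q(h_H)}\right].$$

*Proof.* Given everything the procedure has seen and its next design, the next outcome has the posterior predictive law. For a product predictor, $Q(h_t)/p(h_t)$ is therefore a non-negative supermartingale starting at 1. Thus $\mathbb E[Q(h_H)/p(h_H)]\le1$, and this extends to mixtures by linearity. Jensen's Inequality gives $\mathbb E[\log(p(h_H)/Q(h_H))]\ge0$. Adding this to (6) proves the claim. □

**Lemma 9** (Matching moments)**.** *Let $0<q<1$ and let $k\ge1$ be an integer. There are finitely supported probability measures $\nu_0$ on $[0,q]$ and $\nu_1$ on $[0,1]$ whose first $k$ moments agree and which satisfy $\nu_1(\{1\})\ge(q/(2e))^k$.*

*Proof.* Let $x_j=jq/k$ for $0\le j\le k$. Lagrange interpolation gives numbers $\lambda_j$ such that
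$$P(1)=\sum_j\lambda_jP(x_j)$$
for every polynomial $P$ of degree at most $k$. They satisfy
$$\sum_j|\lambda_j|\le\sum_j\frac{(k/q)^k}{j!\,(k-j)!}=\frac{(2k/q)^k}{k!}\le(2e/q)^k.$$
Taking $P=1$ shows that $A=\sum_j(\lambda_j)_+$ equals $1+\sum_j(\lambda_j)_-$. The measures
$$\nu_0=\frac1A\sum_j(\lambda_j)_+\delta_{x_j},\qquad\nu_1=\frac1A\Big(\delta_1+\sum_j(\lambda_j)_-\delta_{x_j}\Big)$$
have the required properties. □

## References

Yuxin Chen, S. Hamed Hassani, Amin Karbasi, and Andreas Krause. Sequential information maximization: When is greedy near-optimal? In *Conference on Learning Theory*, 2015.

Essays. Five essays on Bayesian experimental design and mutual information, beginning with *Bayesian experimental design for model selection: variational and classification approaches*. Source manuscript, undated.

Adam Foster, Martin Jankowiak, Matthew O'Meara, Yee Whye Teh, and Tom Rainforth. A unified stochastic gradient approach to designing Bayesian-optimal experiments. In *International Conference on Artificial Intelligence and Statistics*, 2020.

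Adam Foster, Desi R. Ivanova, Ilyas Malik, and Tom Rainforth. Deep adaptive design: Amortizing sequential Bayesian experimental design. In *International Conference on Machine Learning*, 2021.

Yarin Gal, Riashat Islam, and Zoubin Ghahramani. Deep Bayesian active learning with image data. In *International Conference on Machine Learning*, 2017.

Masahito Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52(4), 2006.

Marcel Hedman, Desi R. Ivanova, Cong Guan, and Tom Rainforth. Step-DAD: Semi-amortized policy-based Bayesian experimental design. In *International Conference on Machine Learning*, 2025.

Michael Kearns, Yishay Mansour, and Andrew Y. Ng. Approximate planning in large POMDPs via reusable trajectories. In *Advances in Neural Information Processing Systems*, 1999.

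Michael H. Lim, Tyler J. Becker, Mykel J. Kochenderfer, Claire J. Tomlin, and Zachary N. Sunberg. Optimality guarantees for particle belief approximation of POMDPs. *Journal of Artificial Intelligence Research*, 77, 2023.

David McAllester. PAC-Bayesian model averaging. In *Conference on Computational Learning Theory*, 1999.

David McAllester and Karl Stratos. Formal limitations on the measurement of mutual information. In *International Conference on Artificial Intelligence and Statistics*, 2020.

Sofya Raskhodnikova, Dana Ron, Amir Shpilka, and Adam Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM Journal on Computing*, 39(3), 2009.

Zohar Rimon, Aviv Tamar, and Gilad Adler. Meta reinforcement learning with finite training tasks: a density estimation approach. In *Advances in Neural Information Processing Systems*, 2022.

Alessandro Sordoni, Nouha Dziri, Hannes Schulz, Geoff Gordon, Philip Bachman, and Remi Tachet des Combes. Decomposed mutual information estimation for contrastive representation learning. In *International Conference on Machine Learning*, 2021.

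Aviv Tamar, Daniel Soudry, and Ev Zisselman. Regularization guarantees generalization in Bayesian reinforcement learning through algorithmic stability. In *AAAI Conference on Artificial Intelligence*, 2022.

Yihong Wu and Pengkun Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62(6), 2016.
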